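# Maximal Extensible Corecursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corecursion up-to lets corecursive calls occur under auxiliary operations. The known theorems give sufficient conditions on these operations, and this paper supplies converses. For every set functor with a nonempty final coalgebra, we describe a class of *admissible* operations that contains all operations defined by abstract GSOS rules, supports the corecursors of Blanchette, Popescu, and Traytel, and is maximal: adding any other operation destroys existence or uniqueness of solutions. For finitary functors, an operation can be soundly added to the GSOS-definable ones if and only if it is admissible. This equivalence fails for a countably branching functor. For finitary functors that preserve weak pullbacks and whose final coalgebra has at least two elements, the GSOS-definable operations are themselves maximal exactly when the functor is analytic.

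## 1 Introduction

A total logic can accept a corecursive equation as a complete specification only if the equation has exactly one solution. A constructor around each corecursive call ensures this, as long as nothing stands between the constructor and the call. Most interesting specifications do put something there, such as a sum of streams or a product of trees. *Which operations can be allowed in that position?*

Blanchette, Popescu, and Traytel [5] allow the *well-behaved* operations, which are specified by abstract GSOS rules [18]. Their central theorem [5, Section 3.4] provides a top-guarded and a flexibly guarded corecursor for these operations, in line with results of Bartels [1] and Milius, Moss, and Schwencke [11]. They also suggest that the well-behaved operations may form the maximal class that can be used without annotations [5, Section 6].

Later work replaced rules by semantic conditions. For polynomial functors, Pous and Rot [14] proved that the well-behaved operations are the causal ones. The most general sufficient condition we know is due to Pous, Rot, and Turkenburg [15], who allow all operations induced by *causal transformations* of the final sequence. These results do not say whether one can go further.

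We call a class of operations *sound* if every top-guarded system of equations built from it has exactly one solution. Our contributions concern a set functor $F$ with a nonempty final coalgebra $J$.

- We define the admissible operations. They support both corecursors (Theorem 5) and include the well-behaved operations (Theorem 6). **They form a maximal sound class** (Theorem 8). No further assumption on $F$ is needed.
- For finitary $F$, we turn the corecursion theorem into an equivalence: **an operation can be soundly added to the well-behaved ones if and only if it is admissible** (Theorem 13). Thus the well-behaved operations have a greatest sound extension.
- For finitary $F$ preserving weak pullbacks, with $|J|\ge2$, we settle the maximality suggestion of [5], read as maximality among sound classes. It holds if and only if $F$ is analytic (Theorem 14). So it holds for nesting through lists and finite multisets, and fails for finite sets.
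- We give a bounded functor preserving weak pullbacks for which no greatest sound extension exists. One of its sound extensions contains an operation that no causal transformation induces (Theorem 15).

When $F$ preserves wide intersections, we prove that the admissible operations are exactly those induced by causal transformations (Proposition 9). For these functors, soundness therefore also follows from [15], and the advance is the converse: that principle cannot be enlarged.

Throughout, the signature of a GSOS rule may be any bounded functor; it need not be a relator, as it must in [5]. The proofs are in ZFC and have not been mechanized.

## 2 Motivating Examples

On streams, an operation is causal if the first $n$ elements of its result depend only on the first $n$ elements of its arguments. The selector $\mathsf{tail}$ is not causal, and $x=\mathsf{SCons}\;1\;(\mathsf{tail}\;x)$ has many solutions. Nested codatatypes show that there is a second way to fail.

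### 2.1 A Causal Operation That Is Unsound

Let $F$ be the finite powerset functor. Then $J$ consists of the finitely branching unordered trees modulo bisimilarity, and we identify a tree with its set of children. Let $y_0=\emptyset$, $y_{n+1}=\{y_n\}$, and $y_\infty=\{y_\infty\}$. Consider

$$\mathsf{regroup}\;x=\{\emptyset\}\cup\{\{z\}\mid z\in y\in x\}.$$

The result is always nonempty, and the grandchildren of $x$ stay at depth 2. So $n$ levels of input determine $n$ levels of output. Nevertheless, $x=\{\mathsf{regroup}\;x\}$ has no solution. The only child of $x$ would contain $\emptyset$ and be closed under $z\mapsto\{z\}$, so it would contain every $y_n$.

This equation is solvable to each finite depth, but the approximations converge to an infinitely branching tree. The trouble is that $\mathsf{regroup}$, applied to such limit trees, can move infinite branching closer to the root.

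### 2.2 A Sound Operation That Is Not Well Behaved

Let $\mathsf{fan}\;y_\infty=y_\infty$. Every other tree has a leaf, and we put

$$\mathsf{fan}\;x=\{y_n,\dots,y_{2n}\},\qquad\text{where $n$ is the least depth of a leaf of }x.$$

A GSOS rule bounds the number of children of the result in terms of the number of children of the argument, so no rule defines $\mathsf{fan}$. Yet $\mathsf{fan}$ is causal and sends even limit trees to finitely branching ones. It will therefore be admissible, and may be freely combined with well-behaved operations in call contexts.

## 3 Maximal Corecursors

The examples suggest two requirements. An operation must be causal, and it must not make a limit of approximations "less realizable." We make this precise for an arbitrary functor.

### 3.1 Functors and Approximations

Fix $F:\mathsf{Set}\to\mathsf{Set}$, a final coalgebra $\mathsf{dtor}:J\to FJ$ with inverse $\mathsf{ctor}$, and an element $o\in J$. Every set functor preserves surjections and injections with nonempty domain. For $\emptyset\ne X\subseteq Y$ we therefore regard $FX$ as a subset of $FY$, and then $Fh[FX]=F(h[X])$.

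The *final sequence* is given by $V_0=1$, $V_{\alpha+1}=FV_\alpha$, and $V_\lambda=\lim_{\alpha<\lambda}V_\alpha$. The letters $\lambda,\mu$ denote nonzero limit ordinals. We write $t|_\alpha$ for the restriction of $t\in V_\beta$ to $V_\alpha$, where $\alpha\le\beta$. There are canonical maps $q_\alpha:J\to V_\alpha$ that commute with restriction, and

$$q_{\alpha+1}\circ\mathsf{ctor}=Fq_\alpha,\qquad m|_{\alpha+1}=F(-|_\alpha)\,m\quad(m\in FV_\beta,\ \alpha\le\beta).\tag{1}$$

For finite $n$, the map $q_n$ is surjective. We write $x\equiv_\alpha y$ if $q_\alpha x=q_\alpha y$. All this notation applies to families componentwise. An *$\alpha$-truncation* is a map $r:J\to J$ that sends each element to a chosen representative of its $\equiv_\alpha$-class.

**Lemma 1.** (a) For large $\alpha$, the relation $\equiv_\alpha$ is equality. (b) If $r$ is an $\alpha$-truncation, then $r^+=\mathsf{ctor}\circ Fr\circ\mathsf{dtor}$ is an $(\alpha+1)$-truncation.

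*Proof.* (a) The relations decrease, so ${\equiv_\alpha}={\equiv_{\alpha+1}}$ for some $\alpha$. Then $q_\alpha x\mapsto q_{\alpha+1}x$ is a coalgebra structure on $q_\alpha[J]$ that makes $q_\alpha$ a homomorphism. By finality, $q_\alpha$ has a left inverse.

(b) Write $r=r'\circ q_\alpha$. Then $r^+=\mathsf{ctor}\circ Fr'\circ q_{\alpha+1}$, and $q_\alpha\circ r=q_\alpha$ gives $q_{\alpha+1}\circ r^+=q_{\alpha+1}$. ∎

At a limit stage, the limits of approximations form the set

$$C_\lambda=\{t\in V_\lambda\mid t|_\alpha\in q_\alpha[J]\text{ for all }\alpha<\lambda\}.$$

Let $c:FV_\lambda\to V_\lambda$ be the restriction map. Leaving $\lambda$ implicit, define

$$D_0=C_\lambda,\qquad D_{\gamma+1}=c[FD_\gamma],\qquad D_\gamma=\bigcap_{\delta<\gamma}D_\delta\quad(\gamma\text{ a limit}).$$

**Lemma 2.** The sets $D_\gamma$ decrease and are eventually equal to $q_\lambda[J]$.

*Proof.* Since $c\circ Fq_\lambda=q_\lambda\circ\mathsf{ctor}$, the set $q_\lambda[J]$ is a fixpoint of the monotone map $X\mapsto c[FX]$. Hence it lies in every $D_\gamma$.

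Given $\alpha<\lambda$, choose $k:C_\lambda\to J$ with $q_\alpha(k\,t)=t|_\alpha$. For $m\in FC_\lambda$, equation (1) gives $(c\,m)|_{\alpha+1}=q_{\alpha+1}(\mathsf{ctor}(Fk\,m))$. So $D_1\subseteq D_0$, and the chain decreases to a set $D=c[FD]$.

Choose $d:D\to FD$ with $c(d\,t)=t$, and let $h:(D,d)\to(J,\mathsf{dtor})$ be the homomorphism. We show $q_\alpha(h\,t)=t|_\alpha$ for all $t\in D$ by induction on $\alpha\le\lambda$. The successor step is

$$q_{\alpha+1}(h\,t)=F(q_\alpha\circ h)(d\,t)=F(-|_\alpha)(d\,t)=t|_{\alpha+1},$$

and the other steps are immediate. Thus $D\subseteq q_\lambda[J]$. ∎

The *rank* $\operatorname{rk}t$ of $t\in C_\lambda$ is the ordinal $\gamma$ with $t\in D_\gamma\setminus D_{\gamma+1}$, or $\infty$ if $t\in q_\lambda[J]$. The rank of a family is the least rank of its members, and $\infty$ for the empty family. We set $\infty+1=\infty$. For the limit trees of Section 2, the rank is the least depth at which infinite branching occurs.

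### 3.2 Admissible Operations

An *operation* is a function $f:J^I\to J$, where $I$ is any set. Operations compose as $f\circ(g_i)_{i\in I}:x\mapsto f((g_i\,x)_i)$. Each $m\in FI$ gives a *constructor operation* $\langle m\rangle\,x=\mathsf{ctor}(Fx\,m)$.

An operation $f$ is *causal* if $x\equiv_\alpha y$ implies $f\,x\equiv_\alpha f\,y$, for all ordinals $\alpha$. It then induces maps $f^\lambda:C_\lambda^I\to C_\lambda$, determined by

$$f^\lambda(t)|_\alpha=q_\alpha(f\,x)\qquad\text{whenever }\alpha<\lambda\text{ and }q_\alpha x=t|_\alpha.$$

The passage from $f$ to $f^\lambda$ respects composition, and $f^\lambda(q_\lambda x)=q_\lambda(f\,x)$.

- An operation $f$ is **admissible** if it is causal and $\operatorname{rk}f^\lambda(t)\ge\operatorname{rk}t$ for all $\lambda$ and all $t\in C_\lambda^I$.
- It is **guarded** if $x\equiv_\alpha y$ always implies $f\,x\equiv_{\alpha+1}f\,y$, and $\operatorname{rk}f^\lambda(t)\ge\operatorname{rk}t+1$ for all $\lambda$ and $t$.

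We write $\mathcal A$ for the class of admissible operations.

**Lemma 3.** Projections and constants are admissible, and constructor operations are guarded. A composite $f\circ(g_i)_i$ of admissible operations is admissible. It is guarded if $f$ is guarded or all the $g_i$ are.

*Proof.* By (1), $q_{\alpha+1}(\langle m\rangle x)=F(q_\alpha\circ x)\,m$. This gives the first condition for guardedness and shows that $\langle m\rangle^\lambda(t)=c(Ft\,m)$. The latter lies in $D_{\gamma+1}$ if $t\in D_\gamma^I$. The other claims follow directly from the definitions. ∎

### 3.3 Corecursion Up-to

**Proposition 4.** If $\Phi_a:J^A\to J$ is guarded for each $a\in A$, then $\Phi=(\Phi_a)_a:J^A\to J^A$ has exactly one fixpoint.

*Proof.* Call $x$ an $\alpha$-solution if $x\equiv_\alpha\Phi x$. Two $\alpha$-solutions $x,y$ satisfy $x\equiv_\beta y$ for all $\beta\le\alpha$, by induction: if $\beta<\alpha$ and $x\equiv_\beta y$, then $x\equiv_{\beta+1}\Phi x\equiv_{\beta+1}\Phi y\equiv_{\beta+1}y$. By Lemma 1(a), it remains to find an $\alpha$-solution $x^\alpha$ for every $\alpha$.

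Take $x^0$ arbitrary and $x^{\alpha+1}=\Phi x^\alpha$. At a limit $\lambda$, the uniqueness just shown makes the families $q_\alpha x^\alpha$, for $\alpha<\lambda$, compatible. They define $t\in C_\lambda^A$ with $\Phi^\lambda(t)=t$. Then $\operatorname{rk}t\ge\operatorname{rk}t+1$, so $\operatorname{rk}t=\infty$. Hence $t=q_\lambda x$ for some $x$, which is a $\lambda$-solution. ∎

A *signature* is a bounded (that is, accessible) functor $\Sigma$, with free monad $\Sigma^*$. An algebra $a:\Sigma J\to J$ extends to $\mathsf{eval}:\Sigma^*J\to J$. The *operations of $a$* are the maps $x\mapsto a(\Sigma x\,k)$ for sets $I$ and $k\in\Sigma I$. We call $a$ admissible if all its operations are.

For each term $\tau\in\Sigma^*A$, the map $x\mapsto\mathsf{eval}(\Sigma^*x\,\tau)$ is a composite of projections and operations of $a$. Indeed, the terms with this property include the variables and form a $\Sigma$-subalgebra.

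**Theorem 5.** Let $a:\Sigma J\to J$ be admissible. For every $s:A\to F(\Sigma^*A)$ there is a unique $g=\mathsf{corecTop}\;s:A\to J$ with

$$g=\mathsf{ctor}\circ F(\mathsf{eval}\circ\Sigma^*g)\circ s.$$

For every $s:A\to\Sigma^*(F(\Sigma^*A))$ there is a unique $g=\mathsf{corecFlex}\;s:A\to J$ with

$$g=\mathsf{eval}\circ\Sigma^*\bigl(\mathsf{ctor}\circ F(\mathsf{eval}\circ\Sigma^*g)\bigr)\circ s.$$

*Proof.* Evaluate a right-hand side at a point of $A$ and view the result as an operation in $g\in J^A$. In the first equation, it is a constructor operation applied to admissible operations. In the second, it is an admissible operation applied to operations of that kind. Both are guarded by Lemma 3, so Proposition 4 applies. ∎

Formally, a class $\mathcal C$ of operations is **sound** if every system

$$x_a=\langle m_a\rangle\bigl((e_h\,x)_{h\in H}\bigr)\qquad(a\in A)$$

has exactly one solution $x\in J^A$. Here $A$ and $H$ are sets, $m_a\in FH$, and each $e_h$ is a composite of projections and members of $\mathcal C$. This is what $\mathsf{corecTop}$ must deliver for signatures drawn from $\mathcal C$. By Lemma 3 and Proposition 4, $\mathcal A$ is sound.

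### 3.4 Registering Well-Behaved Operations

An algebra $a:\Sigma J\to J$ is *well behaved* if there is a natural transformation $\Lambda_A:\Sigma(A\times FA)\to F(\Sigma^*A)$, called its *rule*, such that

$$a=\mathsf{ctor}\circ F\,\mathsf{eval}\circ\Lambda_J\circ\Sigma\langle\mathsf{id},\mathsf{dtor}\rangle.$$

Every corecursion state of [5] gives such an algebra. We write $\mathcal W$ for the class of operations of well-behaved algebras. The next theorem also allows a new rule to use previously registered admissible operations.

**Theorem 6.** Let $\Sigma=\Sigma_0+K$ and $a=[a_0,b]:\Sigma J\to J$. Assume that $a_0$ is admissible and that

$$b=\mathsf{ctor}\circ F\,\mathsf{eval}\circ\Lambda_J\circ K\langle\mathsf{id},\mathsf{dtor}\rangle$$

for a natural $\Lambda_A:K(A\times FA)\to F(\Sigma^*A)$. Then $a$ is admissible. In particular, $\mathcal W\subseteq\mathcal A$.

*Proof.* Let $f$ be the operation of $b$ given by $k\in KI$, and let $\sigma:I\to FY$. We first show that

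$$f\circ(\langle\sigma_i\rangle)_{i\in I}=\langle\varphi\rangle\circ(e_\tau)_{\tau\in T}\tag{2}$$

for some $\varphi\in FT$, where each $e_\tau:J^Y\to J$ is a composite of projections, constructor operations, and operations of $a$.

Put $T=\Sigma^*(I+Y)$, $\theta\,i=(\mathsf{inl}\,i,\ F\,\mathsf{inr}\,\sigma_i)$, and $\varphi=\Lambda_{I+Y}(K\theta\,k)$. Given $v\in J^Y$, let $x_i=\langle\sigma_i\rangle v$ and $\bar v=[x,v]:I+Y\to J$. Then $(\bar v\times F\bar v)\circ\theta=\langle\mathsf{id},\mathsf{dtor}\rangle\circ x$. Naturality of $\Lambda$ yields (2), with $e_\tau\,v=\mathsf{eval}(\Sigma^*\bar v\,\tau)$.

*Causality.* We show by induction on $\alpha$ that all operations of $a$ preserve $\equiv_\alpha$. Only the successor step for an operation $f$ of $b$ needs proof. Let $x\equiv_{\alpha+1}y$, and let $r$ be an $\alpha$-truncation. Apply (2) with $Y=J$ and $\sigma=\mathsf{dtor}\circ x$ to the two $\equiv_\alpha$-related families $\mathsf{id},r\in J^J$. The $e_\tau$ preserve $\equiv_\alpha$ by the induction hypothesis, so $f\,x\equiv_{\alpha+1}f(r^+\circ x)$. The same holds for $y$, and $r^+\circ x=r^+\circ y$.

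*Ranks.* Fix $\lambda$. We show by induction on $\gamma$ that the extensions to $C_\lambda$ of all operations of $a$ preserve $D_\gamma$. Again only the successor step for $f$ needs proof. If $t\in D_{\gamma+1}^I$, write $t_i=c\,\sigma_i$ with $\sigma_i\in FD_\gamma$. Then $t_i=\langle\sigma_i\rangle^\lambda(\iota)$, where $\iota:D_\gamma\to C_\lambda$ is the inclusion. By (2), $f^\lambda(t)=\langle\varphi\rangle^\lambda((e_\tau^\lambda\,\iota)_\tau)$. Each $e_\tau^\lambda\,\iota$ lies in $D_\gamma$, so $f^\lambda(t)\in D_{\gamma+1}$. ∎

### 3.5 Maximality

To refute an inadmissible operation, we feed its output back to its input. The feedback comes from the next lemma, which adapts the usual construction of a fixpoint-free contraction on an incomplete ultrametric space (cf. [16]).

**Lemma 7.** Let $w,u\in C_\lambda$ with $w\notin q_\lambda[J]$. There is a causal $g:J\to J$ such that $g^\lambda(w)=u$ and $\operatorname{rk}g^\mu(s)=\infty$ for every other pair $(\mu,s)$ with $s\in C_\mu$.

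*Proof.* For $v\in J$, the set of $\alpha\le\lambda$ with $q_\alpha v=w|_\alpha$ is a nonempty initial segment that is closed under limits and omits $\lambda$. Let $\delta(v)$ be its maximum. For $\alpha<\lambda$, choose $u^\alpha\in J$ with $q_\alpha u^\alpha=u|_\alpha$, and put $g\,v=u^{\delta(v)}$. Then

$$q_\alpha v=w|_\alpha\quad\text{implies}\quad q_\alpha(g\,v)=u|_\alpha.\tag{3}$$

Let $v\equiv_\alpha v'$. If $\alpha>\delta(v)$, then $\delta(v')=\delta(v)$. Otherwise (3) applies to both $v$ and $v'$. So $g$ is causal.

Let $s\in C_\mu$. If $s|_\alpha\ne w|_\alpha$ for some $\alpha<\min(\lambda,\mu)$, then $g$ is constant on $\{v\mid q_\alpha v=s|_\alpha\}$, so $g^\mu(s)\in q_\mu[J]$. Otherwise $\mu\le\lambda$, because $\mu>\lambda$ would give $w=s|_\lambda\in q_\lambda[J]$. Then $s=w|_\mu$, and $g^\mu(s)=u|_\mu$ by (3). For $\mu<\lambda$, this element lies in $q_\mu[J]$. ∎

**Theorem 8.** Let $f:J^I\to J$ be inadmissible. There are a set $H$, elements $m_i\in FH$, and admissible unary operations $g_h$ such that the system

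$$x_i=\langle m_i\rangle\bigl((g_h(f\,x))_{h\in H}\bigr)\qquad(i\in I)\tag{4}$$

has at least two solutions if $f$ is not causal, and none if $f$ is causal. Hence $\mathcal A$ is a maximal sound class.

*Proof. Case 1: $f$ is not causal.* The least ordinal at which causality fails is a successor $\beta+1$. Take $x\equiv_{\beta+1}y$ with $f\,x\not\equiv_{\beta+1}f\,y$. Let $r$ be any $\beta$-truncation and $z=r^+\circ x=r^+\circ y$. After exchanging $x$ and $y$ if necessary, $f\,x\not\equiv_{\beta+1}f\,z$. Put $H=J$, $m_i=\mathsf{dtor}\,x_i$, and

$$g_h\,v=\begin{cases}h&\text{if }v\equiv_{\beta+1}f\,x,\\ r\,h&\text{otherwise.}\end{cases}$$

The two values are $\equiv_\beta$-related, and the choice between them depends only on $q_{\beta+1}v$. So $g_h$ is causal, and each $g_h^\lambda$ takes values in $\{q_\lambda h,\ q_\lambda(r\,h)\}$. Thus $g_h$ is admissible. The distinct families $x$ and $z$ both solve (4).

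*Case 2: $f$ is causal.* There are $\lambda$ and $t\in C_\lambda^I$ such that $w=f^\lambda(t)$ has rank $\rho<\operatorname{rk}t$. Put $H=D_\rho$, and write $t_i=c\,m_i$ with $m_i\in FH$. For $u\in H$, Lemma 7 gives a causal $g_u$ with $g_u^\lambda(w)=u$. It is admissible because $\operatorname{rk}u\ge\operatorname{rk}w$.

Suppose that $x$ solves (4). We show $q_\alpha x=t|_\alpha$ by induction on $\alpha\le\lambda$. If this holds at $\alpha<\lambda$, then $q_\alpha(f\,x)=w|_\alpha$, and hence $q_\alpha(g_u(f\,x))=u|_\alpha$ for every $u\in H$. By (1),

$$q_{\alpha+1}x_i=F(-|_\alpha)\,m_i=t_i|_{\alpha+1}.$$

The other steps are immediate. At $\alpha=\lambda$ we obtain $w=q_\lambda(f\,x)$, contradicting $\operatorname{rk}w<\infty$. ∎

### 3.6 Causal Transformations

An operation $f:J^I\to J$ is *induced by a causal transformation* if there are maps $f_\alpha:V_\alpha^I\to V_\alpha$, for all ordinals $\alpha$, that commute with restriction and satisfy $f_\alpha(q_\alpha x)=q_\alpha(f\,x)$. This is the notion of [15] for the signature $(-)^I$.

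**Proposition 9.** If $F$ preserves wide intersections, an operation is admissible if and only if it is induced by a causal transformation.

*Proof.* Suppose that $C_\lambda=V_\lambda$, and put $D_{\gamma,n}=F^nD_\gamma\subseteq V_{\lambda+n}$. Then:

- $D_{0,n}=V_{\lambda+n}$;
- $D_{\gamma+1,n}$ is the image of $D_{\gamma,n+1}$ under restriction;
- $D_{\gamma,n}=\bigcap_{\delta<\gamma}D_{\delta,n}$ for limit $\gamma$, by the assumption on $F$;
- $D_{\gamma,n}=q_{\lambda+n}[J]$ for large $\gamma$, by Lemma 2.

For $t\in V_{\lambda+\omega}$, induction on $\gamma$ gives $t|_{\lambda+n}\in D_{\gamma,n}$ for all $n$. Hence $C_{\lambda+\omega}=V_{\lambda+\omega}$. Since $C_\omega=V_\omega$, and the property passes to limits of limit ordinals, $C_\lambda=V_\lambda$ holds for all $\lambda$.

If $(f_\alpha)_\alpha$ induces $f$, then $f$ is causal and $f_\lambda=f^\lambda$. By induction on $\gamma$, simultaneously for all $n$, the first three items show that $f_{\lambda+n}$ preserves $D_{\gamma,n}$. So $f$ is admissible.

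Conversely, let $f$ be admissible. Causality determines $f_n$ for finite $n$, and we put $f_\lambda=f^\lambda$. Define ranks on $V_{\lambda+n}$ using the sets $D_{\gamma,n}$. We construct maps $f_{\lambda+n}$ that do not lower ranks, by recursion on $n$.

Let $t\in V_{\lambda+n+1}^I$. If $t=q_{\lambda+n+1}x$, use the value $q_{\lambda+n+1}(f\,x)$, which is well defined by causality. Otherwise $t$ has an ordinal rank $\gamma$. Then $f_{\lambda+n}(t|_{\lambda+n})$ lies in $D_{\gamma+1,n}$, so it is the restriction of an element of $D_{\gamma,n+1}$. Use such an element.

Finally, $f_\mu$ commutes with restriction to each $\alpha<\mu$. Indeed, such restrictions lie in $q_\alpha[J]$, where $f_\alpha$ is given by $f$. ∎

## 4 Greatest Corecursors

A maximal class need not be a greatest one. One might hope to admit new operations by giving up the feedback operations $g_h$ of Theorem 8. For finitary functors this would mean giving up well-behaved operations, as we now show.

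In Sections 4.1 and 4.2, $F$ is finitary. We use two published facts.

- Every set functor preserves binary intersections that are nonempty (Trnková [17]).
- For finitary $F$, the restriction $V_{\omega+1}\to V_\omega$ is injective, and the final sequence reaches the final coalgebra at stage $\omega+\omega$ (Worrell [19]).

We may thus write $J=\bigcap_kV_{\omega+k}\subseteq V_\omega=C_\omega$, with $D_k=V_{\omega+k}=F^kV_\omega$. The relation $\equiv_\omega$ is equality, so $C_\lambda=q_\lambda[J]$ for $\lambda>\omega$. Admissibility becomes concrete: *$f$ preserves each $\equiv_n$, and $f^\omega$ preserves each $V_{\omega+k}$, for $n,k<\omega$.*

### 4.1 Well-Behaved Feedback

Define $\mathsf{ctor}^n:F^nJ\to J$ by $\mathsf{ctor}^0=\mathsf{id}$ and $\mathsf{ctor}^{n+1}=\mathsf{ctor}\circ F\,\mathsf{ctor}^n$, and let $\mathsf{dtor}^n$ be its inverse.

The rules below take values in $F(\Sigma A)$, which maps naturally to $F(\Sigma^*A)$. Their signatures include the constant functor $J$ as a summand, interpreted by the identity, with rule $\mathsf{dtor}$. A rule can therefore return any fixed $j\in J$ by producing $\mathsf{dtor}\,j$ over this summand.

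**Lemma 10.** Let $L$ be a set, and let $b:L\times F^nJ\to J$ be a summand of a well-behaved algebra. For each $u\in F^nL$, the operation

$$v\mapsto\mathsf{ctor}^n\bigl(F^n(l\mapsto b(l,\mathsf{dtor}^nv))\,u\bigr)$$

is well behaved.

*Proof.* For $i\le n$, let $B_iA=F^iL\times F^{n-i}A$, and define $b_i:B_iJ\to J$ by

$$b_i(u,\sigma)=\mathsf{ctor}^i\bigl(F^i(l\mapsto b(l,F^{n-i}\mathsf{dtor}^i\,\sigma))\,u\bigr).$$

Then $b_0=b$ and $b_{i+1}(u,\sigma)=\mathsf{ctor}\bigl(F(u'\mapsto b_i(u',F^{n-i-1}\mathsf{dtor}\,\sigma))\,u\bigr)$. So $b_{i+1}$ can be added to the algebra with the natural rule

$$(u,\sigma)\mapsto F\bigl(u'\mapsto(u',F^{n-i-1}\mathsf{snd}\,\sigma)\bigr)\,u\ \in F(B_iA).$$

The required operation is $b_n(u,-)$. ∎

Now fix $w\in V_\omega$ of finite rank $k$. For a shape $\sigma\in F^iA$, the set

$$S(\sigma)=\{n<\omega\mid F^iv\,\sigma=w|_{n+i}\text{ for some }v:A\to V_n\}$$

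records how closely an element of that shape can approximate $w$. It is an initial segment of $\omega$. Let $N(\sigma)=\sup S(\sigma)\le\omega$, with $\sup\emptyset=0$. For $h:A\to B$ we have $S(F^ih\,\sigma)\subseteq S(\sigma)$, and one of these sets contains $0$ if and only if the other does.

**Lemma 11.** If $i>k$, then $N(\sigma)$ is finite.

*Proof.* Suppose that $S(\sigma)=\omega$. Since $F^i$ is finitary, $\sigma$ comes from a subset of $A$ of some finite size $d$. So for each $n$ there is $Y_n\subseteq V_n$ with

$$q_no\in Y_n,\qquad w|_{n+i}\in F^iY_n,\qquad|Y_n|\le d+1.$$

By Trnková's theorem, we can take $Y_n$ to be the least set with the first two properties. Then $Y_n$ is contained in the image of $Y_{n+1}$ under restriction. The sizes are nondecreasing and bounded, so for large $n$ restriction is a bijection $Y_{n+1}\to Y_n$.

The limit $Y\subseteq V_\omega$ of these bijections maps bijectively to each such $Y_n$. Hence the elements $w|_{n+i}$ all come from one element of $F^iY\subseteq V_{\omega+i}$. This gives $\operatorname{rk}w\ge i>k$, a contradiction. ∎

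Thus a rule that has seen $k+1$ layers of its argument knows a bound on the argument's agreement with $w$. It then only has to imitate its target up to that bound.

**Lemma 12.** For every $u\in V_{\omega+k}$ there is a well-behaved $g:J\to J$ with $g^\omega(w)=u$.

*Proof.* For $i\ge k$, define a functor by

$$K_iA=\{(\sigma,p)\mid\sigma\in F^iA,\ p\in V_{N(\sigma)}\},\qquad K_ih\,(\sigma,p)=(F^ih\,\sigma,\ p|_{N(F^ih\,\sigma)}).$$

It is a quotient of $V_\omega\times F^i$ via $(l,\sigma)\mapsto(\sigma,l|_{N(\sigma)})$, and hence finitary. We define a rule for $\Sigma=J+\coprod_{i\ge k}K_i$. Given $(\sigma,p)\in K_i(A\times FA)$, let $\sigma'=F^i\mathsf{snd}\,\sigma\in F^{i+1}A$.

- If $S(\sigma')=\emptyset$, return the constant $o$.
- Otherwise $n=N(\sigma')$ is finite by Lemma 11. If $v$ witnesses $n\in S(\sigma')$, then $Fv\circ\mathsf{snd}$ witnesses $n+1\in S(\sigma)$. So $p|_{n+1}\in FV_n$ is defined. Produce
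$$F\bigl(p'\mapsto(\sigma',p')\bigr)\,(p|_{n+1})\ \in F(K_{i+1}A).$$

To check naturality, let $h:A\to B$, $\sigma''=F^{i+1}h\,\sigma'$, and $n'=N(\sigma'')$. The same case applies to $\sigma'$ and $\sigma''$. In the second case $n'\le n$, and by (1) both paths around the naturality square give $F(p''\mapsto(\sigma'',p''))\,(p|_{n'+1})$.

Composing the rule with $\Sigma\langle\mathsf{id},\mathsf{dtor}\rangle$ makes $\Sigma J$ an $F$-coalgebra. The homomorphism $e:\Sigma J\to J$ is a well-behaved algebra with this rule. We claim that, for all $i\ge k$ and $(\sigma,p)\in K_iJ$,

$$F^iq_n\,\sigma=w|_{n+i}\quad\text{implies}\quad q_n(e(\sigma,p))=p|_n.\tag{5}$$

The case $n=0$ is trivial. Assume the premise for $n+1$, and let $\sigma'=F^i\mathsf{dtor}\,\sigma$. Then $F^{i+1}q_n\,\sigma'=w|_{n+1+i}$, so $n\in S(\sigma')$ and the second case of the rule applies. By the induction hypothesis,

$$q_{n+1}(e(\sigma,p))=F\bigl(p'\mapsto q_n(e(\sigma',p'))\bigr)(p|_{N(\sigma')+1})=F(-|_n)(p|_{N(\sigma')+1})=p|_{n+1}.$$

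Add the summand $V_\omega\times F^k$, interpreted by $b(l,\sigma)=e(\sigma,l|_{N(\sigma)})$. Its rule is that of $K_k$ precomposed with the quotient map. Let $g$ be the operation that Lemma 10 yields for $b$ and $u\in F^kV_\omega$. It is causal by Theorem 6.

If $q_{n+k}v=w|_{n+k}$, then (5) gives $q_n(b(l,\mathsf{dtor}^kv))=l|_n$ for all $l$. Hence $q_{n+k}(g\,v)=F^k(-|_n)\,u=u|_{n+k}$. Thus $g^\omega(w)=u$. ∎

**Theorem 13.** Let $F$ be finitary. For every operation $f$, the class $\mathcal W\cup\{f\}$ is sound if and only if $f$ is admissible. Hence $\mathcal A$ is the greatest sound class containing $\mathcal W$.

*Proof.* If $f$ is admissible, then $\mathcal W\cup\{f\}$ is contained in the sound class $\mathcal A$. Otherwise, it suffices to choose the operations $g_h$ in the proof of Theorem 8 from $\mathcal W$.

In Case 1, $\beta$ is a finite number $n$. Use $r=\mathsf{ctor}^n\circ F^n(j\mapsto o)\circ\mathsf{dtor}^n$, which is an $n$-truncation by Lemma 1(b). Define $b:J\times F^nJ\to J$ by $b(l,\sigma)=l$ if $\mathsf{ctor}^n\sigma\equiv_{n+1}f\,x$, and $b(l,\sigma)=o$ otherwise. This has a natural rule, which returns $l$ or $o$ according to whether $F^n(F{!}\circ\mathsf{snd})\,\sigma=q_{n+1}(f\,x)$, where $!$ is the map to $1$. Lemma 10 with $u=\mathsf{dtor}^nh$ yields exactly $g_h$.

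In Case 2, $\lambda=\omega$ and $\rho$ is finite. The proof that (4) has no solution used only that each $g_u$ is causal with $g_u^\omega(w)=u$. Lemma 12 provides such operations in $\mathcal W$. ∎

### 4.2 When Well-Behavedness Is Enough

A functor is *analytic* [9] if it has the form $FX\cong\coprod_{e\in F1}X^{k_e}/G_e$, where each $k_e$ is finite and $G_e$ is a group of permutations of the $k_e$ positions. Lists and finite multisets are analytic, whereas finite sets are not.

**Theorem 14.** Let $F$ be finitary and preserve weak pullbacks, and let $|J|\ge2$. Then $\mathcal W$ is a maximal sound class if and only if $F$ is analytic. In that case, every causal operation is well behaved.

*Proof.* By Theorems 6 and 8, $\mathcal W$ is maximal if and only if $\mathcal W=\mathcal A$.

*Suppose that $F$ is analytic.* Let $PX=\coprod_eX^{k_e}$, with quotient map $\pi:P\to F$. We choose sections $s_n:FV_n\to PV_n$ of $\pi$ that commute with restriction. Given $s_n$ and $t\in FV_{n+1}$, take any representative of $t$. Its restriction differs from $s_n(t|_{n+1})$ by a permutation in $G_e$. Applying that permutation to the representative gives $s_{n+1}t$.

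For $y\in J$, the tuples $s_n(q_{n+1}y)$ converge to a tuple over $V_\omega$. Since $c$ is injective, this tuple represents $\mathsf{dtor}\,y$, so its entries lie in $J$. Let $\mathsf{sel}_j\,y$ be its $j$th entry, or $o$ if there is none. Then $y\equiv_{n+1}y'$ implies $\mathsf{sel}_j\,y\equiv_n\mathsf{sel}_j\,y'$.

We can now take derivatives, as is done for streams [8]. Let $f:J^I\to J$ be causal. For a word $u=j_1\dots j_n$ of positive integers, put $K_uA=(F^nA)^I$ and

$$f_u\,\sigma=\mathsf{sel}_{j_n}(\cdots\mathsf{sel}_{j_1}(f(\mathsf{ctor}^n\circ\sigma))\cdots).$$

The element $e=q_1(f_u\,\sigma)$ is a function of the family $F^n(F{!}\circ\mathsf{dtor})\circ\sigma$. For $\sigma\in K_u(A\times FA)$, compute $e$ by applying this function to $F^n(F{!}\circ\mathsf{snd})\circ\sigma$. Produce $\pi(e;\sigma',\dots,\sigma')$, where the $j$th copy of $\sigma'=F^n\mathsf{snd}\circ\sigma$ is placed in $K_{uj}A$. This rule is natural. The $f_u$ satisfy it because $f_{uj}(F^n\mathsf{dtor}\circ\sigma)=\mathsf{sel}_j(f_u\,\sigma)$. The empty word gives $f\in\mathcal W$.

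*Suppose that $F$ is not analytic.* Preservation of weak pullbacks implies preservation of injections, finite intersections, and preimages. So each $m\in FX$ has a least finite support $\operatorname{supp}m\subseteq X$, and $\operatorname{supp}(Fh\,m)=h[\operatorname{supp}m]$. We say that $m$ lies *over* $F{!}\,m\in F1$.

We first show that supports are unbounded in size over some $e\in F1$, by a variant of Joyal's characterization [9]. Otherwise, let $k=k_e$ be the largest support size over $e$, and take $\sigma\in Fk$ over $e$ with full support.

- Given $t\in FX$ over $e$, weak pullback preservation yields $m\in F(k\times X)$ with projections $\sigma$ and $t$. The support of $m$ has at most $k$ elements and projects onto $k$. So it is the graph of some $v:k\to X$, and $t=Fv\,\sigma$.
- If $Fv\,\sigma=Fv'\,\sigma$, the same argument for the pullback of $v$ and $v'$ gives a permutation $g$ with $Fg\,\sigma=\sigma$ and $v=v'\circ g$.

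Thus $F$ would be analytic, with $G_e$ the stabilizer of $\sigma$.

Fix $e$ over which supports are unbounded. Its own support is nonempty, so the unary operation $E=\langle e\rangle$ satisfies $E\,v\equiv_{n+1}E\,v'$ if and only if $v\equiv_nv'$. Since $|J|\ge2$, also $|F1|\ge2$. Choose $y_0$ with $q_1y_0\ne e$, and let $y_{n+1}=E\,y_n$ and $y_\infty=E\,y_\infty$. Then $y_n\equiv_ny_\infty$ and $y_n\not\equiv_{n+1}y_\infty$.

Choose $z_n\in J$ such that $\mathsf{dtor}\,z_n$ lies over $e$ and its support consists of more than $n$ elements of $\{y_n,y_{n+1},\dots\}$. On this support $q_n$ is constantly $q_ny_\infty$, so $z_n\equiv_{n+1}y_\infty$. Generalizing $\mathsf{fan}$, put

$$f\,y_\infty=y_\infty,\qquad f\,v=z_n\quad\text{if }v\equiv_ny_\infty\text{ and }v\not\equiv_{n+1}y_\infty.$$

If $v\equiv_nv'$, then either $f\,v=f\,v'$ or both values are $\equiv_n$-related to $y_\infty$. So $f$ is causal. The map $f^\omega$ takes only the values $z_n$ and $y_\infty$, so $f$ is admissible.

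If $f$ were well behaved, (2) would give $f\circ E=\langle\varphi\rangle\circ(e_\tau)_\tau$. Then $|\operatorname{supp}\varphi|$ would bound the support sizes of all $\mathsf{dtor}(f(E\,y_n))=\mathsf{dtor}\,z_{n+1}$, a contradiction. ∎

The functors $K_u$ preserve weak pullbacks. So Theorem 14 also holds if signatures are required to be relators, as in [5].

### 4.3 Countable Branching

Let $MX$ be the set of countably supported weightings $X\to\{0,1,\infty\}$, and let $Mh$ sum weights over the fibers of $h$. A sum is $\infty$ if some term is $\infty$ or infinitely many terms are nonzero. Otherwise it is $1$ if some term is $1$, and $0$ if none is. In other words, $M$ describes countable multisets in which all finite positive multiplicities are identified.

This functor is bounded and preserves wide intersections. It also preserves weak pullbacks, since two weightings with the same total have a joint weighting with these marginals. For total $1$, use the product of the supports. For total $\infty$, write both as images of the constant weighting $\mathbf 1\in M\mathbb N$, and pair the two maps.

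**Theorem 15.** For $F=M$, there is a sound class containing $\mathcal W$ and an inadmissible operation. That operation is not induced by a causal transformation, and there is no greatest sound class containing $\mathcal W$.

*Proof.* Call every subset of $J$ *$0$-narrow*. Call $S$ *$(n+1)$-narrow* if $S\subseteq\langle m\rangle[\prod_{y\in Y}S_y]$ for some $m\in FY$ and $n$-narrow sets $S_y$. By induction, $(n+1)$-narrow sets are $n$-narrow, and singletons are $n$-narrow for all $n$.

Well-behaved operations map products of $n$-narrow sets to $n$-narrow sets. To see this, note that the property holds for projections and constructor operations and is closed under composition. The step from $n$ to $n+1$ is then (2), with $Y$ the disjoint union of the index sets that witness narrowness of the arguments.

Let $X_n$ consist of those $t\in V_\omega$ for which some $n$-narrow $S$ satisfies $t|_l\in q_l[S]$ for all $l<\omega$. These sets decrease, $X_0=V_\omega$, and $X=\bigcap_nX_n$ contains $q_\omega[J]$. Each $\langle m\rangle^\omega$ maps families in $X_n$ into $X_{n+1}$. Let $\mathcal N$ be the class of causal operations $f:J^I\to J$ such that

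- $f^\omega$ preserves every $X_n$, and
- $\operatorname{rk}f^\lambda(t)\ge\operatorname{rk}t$ whenever $\lambda>\omega$, or $\lambda=\omega$ and $t\in X^I$.

This class contains the projections and $\mathcal W$, and it is closed under composition. It is also sound. Indeed, the proof of Proposition 4 uses the rank inequality only at a fixpoint $t$ of $\Phi^\lambda$. For a top-guarded system over $\mathcal N$ and $\lambda=\omega$, induction on $n$ puts such a fixpoint in every $X_n^A$, so the inequality is available.

Write a finite set $S\subseteq J$ for the tree whose children are the members of $S$, each with weight $1$. Define $y_n$ as in Section 2, so that $y_i\equiv_ny_j$ if and only if $i=j$ or $i,j\ge n$. For $n\ge1$, let $u_n=\{y_1,\dots,y_n\}$ and $t_n=\{u_n\}$. Let $w_n$ be $u_n$ with an additional child $y_0$ of weight $\infty$. At each finite depth these three sequences are eventually constant, so they have limits $u,t,w\in V_\omega$. We need four facts.

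1. $\operatorname{rk}t\ge1$, because $t$ is the image under $c$ of the weighting with weight $1$ at $u$.
2. $\operatorname{rk}w=0$. Suppose that $w=c\,m$. Since $w|_2$ gives weight $1$ to $q_1y_1$, only finitely many points in the support of $m$ restrict to $q_1y_1$. But for every $n$, the support of $w|_{n+1}$ has $n$ such points.
3. $w\in X_1$, because every $w_n$ is a value of $\langle\mathbf 1\rangle$.
4. $t\notin X_2$. Suppose that $S\subseteq\langle m\rangle[\prod_yS_y]$ approximates $t$, with each $S_y$ contained in the range of some $\langle m_y\rangle$. Since $t|_2\in q_2[S]$, the weighting $m$ has total $1$, and so does $m_y$ for each $y$ in the support of $m$. All these supports are therefore finite. So the trees in $S$ have a bounded number of grandchildren, whereas $t|_{n+2}$ has $n$.

In particular $t\notin q_\omega[J]$. Lemma 7 gives a causal $f$ with $f^\omega(t)=w$ whose extensions take values of rank $\infty$ everywhere else. By facts 3 and 4, $f\in\mathcal N$. By facts 1 and 2, $f\notin\mathcal A$. Proposition 9 shows that no causal transformation induces $f$, and Theorem 8 shows that no sound class contains both $\mathcal A$ and $\mathcal N$. ∎

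## 5 Related Work

**Category Theory.** Unique solvability under abstract GSOS operations [18] is due to Bartels [1] in the top-guarded case and to Milius, Moss, and Schwencke [11] in the flexible case. Blanchette, Popescu, and Traytel [5] obtained these principles in an extensible form in higher-order logic. Their work with Bouzy and Lochbihler [4] developed this into a tool.

Hansen, Kupke, and Rutten [8] identified the GSOS-definable stream operations with the causal ones. Pous and Rot [14] extended this to polynomial functors and showed that the finite powerset functor violates the hypotheses of their construction. Theorem 14 locates the boundary among finitary functors that preserve weak pullbacks. Basold, Pous, and Rot [2] study final distributive laws for accessible functors. Such finality compares distributive laws with each other, whereas Theorems 8 and 13 quantify over arbitrary functions on $J$.

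The closest work is that of Pous, Rot, and Turkenburg [15], to whom, together with [14], we owe the idea of justifying corecursion along the final sequence. We make no claim about how their class compares with $\mathcal A$ when $F$ does not preserve wide intersections. Basold and Ralaivaosaona [3] compare several notions of causality and prove closure under recursion.

**Ordered Structures and Convergence.** The approximation argument in Proposition 4 follows the pattern of Matthews [10], Di Gianantonio and Miculan [7], and ultrametric fixpoint theory [16]. Those theorems assume a form of completeness that final coalgebras may lack, and ranks take its place here. For finitary functors, the ranks are the second half of Worrell's construction [19].

In complete lattices, the greatest compatible up-to function is described by the final sequence (Parrow and Weber [12], Pous [13]). Case 1 of Theorem 8 is close in spirit to that description. Case 2 concerns the existence of solutions rather than proofs of equality.

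**Type Systems.** Danielsson [6] relates size-preserving functions to the up-to techniques of [13]. Sized types can also accept individual equations that use inadmissible operations such as $\mathsf{tail}$, by counting guards. Our maximality results concern classes whose members may be combined freely under a single guard.

## 6 Conclusion

For every set functor with a nonempty final coalgebra, causality and preservation of ranks describe a maximal sound class of call contexts. For finitary functors, this class is the greatest sound extension of the well-behaved operations, so any sound criterion that accepts all GSOS-definable operations and lets its operations be combined freely accepts only admissible ones. With countable branching, incompatible sound extensions can exist. Classifying them remains open, as does mechanizing the admissibility criterion in a proof assistant.
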